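# Nonlinear Multiview Analysis: A Short Proof of Nonlinearity Removal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lyu and Fu showed that matching two views of a post-nonlinear mixture removes the unknown distortions. Their theorem assumes generic mixing matrices, dense learned linear maps, and at most $R(R+1)/2$ channels in a view with $R$ view-specific components. Existing arguments for results of this type differentiate twice and then establish the generic rank of a structured matrix. We give a short proof that uses no derivatives, determinants, or rank inequalities. Counting linear equations yields a ball and an ellipsoid that have the same width along every channel but one. Averaging the matching equation over the two bodies cancels the other channels and forces the remaining composition to be affine. The proof applies to continuous compositions on connected latent domains, and a short supplement extends it to measurable ones. If the $K$ shared components range over an open set and the compositions are continuous, the same argument allows $KR$ more channels.**

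***Index Terms*—Multiview analysis, post-nonlinear mixtures, identifiability, functional equations, mean value property**

## I. Introduction

When the same entities are measured in two domains, one often wants to keep what the measurements share and discard the rest. Canonical correlation analysis (CCA) does this with linear maps [5]. Under a linear mixture model, it recovers the shared subspace regardless of the strength of the view-specific interference [6]. Nonlinear variants such as deep CCA [7] are more flexible, but their identifiability is harder to establish.

Lyu and Fu [1], [2] obtained such a guarantee for post-nonlinear mixtures [8], in which each channel passes through its own unknown scalar distortion. Under genericity, density, and dimension conditions, their main theorem says that any exact match of the two views undoes every distortion up to an affine map. The task then reduces to linear CCA. Later studies of nonlinear multiview identifiability, e.g., [9], [10], address different generative models.

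In this work, we give a simpler proof of that theorem. The idea is to examine one channel at a time. We perturb the view-specific components in two random ways that only the chosen channel can tell apart. The other view sees neither perturbation, so comparing expectations leaves an identity for a single function of one variable. The proof needs only continuity of the compositions. If they are twice differentiable, as is assumed in [3], [4], it shrinks to a counting lemma and one equation. Two extensions follow in Sec. IV, one to measurable compositions and one to a larger number of channels.

## II. Background

### A. Model and Criterion

For $q=1,2$, the model of [1] is

$$
\boldsymbol y^{(q)}=\boldsymbol g^{(q)}\big(\boldsymbol x^{(q)}\big),\qquad
\boldsymbol x^{(q)}=\boldsymbol A^{(q)}\begin{bmatrix}\boldsymbol s\\ \boldsymbol c^{(q)}\end{bmatrix}\in\mathbb R^{M_q}. \tag{1}
$$

Here $\boldsymbol s\in\mathcal S\subseteq\mathbb R^K$ is shared, $\boldsymbol c^{(q)}\in\mathcal C_q\subseteq\mathbb R^{R_q}$ is view-specific, and $\boldsymbol g^{(q)}$ acts entrywise. The domains are "continuous open sets" in [1], which we read as nonempty, connected, and open.

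The population criterion asks for invertible entrywise maps $\boldsymbol f^{(q)}$ and matrices $\boldsymbol B^{(q)}\in\mathbb R^{K\times M_q}$ such that

$$
\boldsymbol B^{(1)}\boldsymbol f^{(1)}\big(\boldsymbol y^{(1)}\big)=\boldsymbol B^{(2)}\boldsymbol f^{(2)}\big(\boldsymbol y^{(2)}\big)
\quad\text{for all }\boldsymbol s\in\mathcal S,\ \boldsymbol c^{(1)}\in\mathcal C_1,\ \boldsymbol c^{(2)}\in\mathcal C_2. \tag{2}
$$

It also requires each side to have the identity as its second-moment matrix.

Write $h_m^{(q)}=f_m^{(q)}\circ g_m^{(q)}$, and let $\mathcal I_m^{(q)}$ be the set of values taken by $x_m^{(q)}$. The criterion involves $h_m^{(q)}$ only on $\mathcal I_m^{(q)}$, so all statements about $h_m^{(q)}$ refer to this set.

### B. Prior Work

The conference paper [1] states the theorem, and the derivation is in the journal version [2]. The argument for this family of results, as written out in [3, Thm. 2] and [4, Thm. 1], has three parts:

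1. Take all second partial derivatives of the functional equation, obtaining a linear system for the $h_m''$.
2. Show that a matrix of Hadamard products has full rank almost surely. In [3], this is done by constructing a Vandermonde instance and viewing a minor as a polynomial.
3. Account for the learned matrix. In [4], this uses a Kruskal-rank bound for Khatri–Rao products.

The functional equation itself has a longer history. Khatri and Rao [11], [12] gave conditions under which continuous solutions of such equations are polynomials of bounded degree. In the language of approximation theory, the question concerns the uniqueness and smoothness of sums of ridge functions [13].

We use none of these results, but we do borrow ideas. Polynomials that vanish on prescribed directions are a standard tool for ridge functions [14]. Fraiman, Moreno, and Ransford [15], [16] used symmetric matrices with this property to obtain distinct elliptical distributions with equal projections on given lines. Our ball and ellipsoid are such a pair. The maximum principle that ends the proof is classical. The step we have not found in earlier work is to use such a pair to isolate one unknown function and derive a mean value identity for it.

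## III. Nonlinearity Removal

### A. Main Result

**Theorem 1 (Nonlinearity Removal; cf. [1, Thm. 1])** *Consider the model in (1). Assume that $\mathcal S$, $\mathcal C_1$, $\mathcal C_2$ are nonempty and connected, and that $\mathcal C_1$, $\mathcal C_2$ are open. For $q=1,2$, assume that $\boldsymbol A^{(q)}$ is drawn from an absolutely continuous distribution and that*

$$
M_q\le \frac{R_q(R_q+1)}{2}. \tag{3}
$$

*Then the following holds with probability one. For every solution of (2) in which the compositions $h_m^{(q)}$ are continuous and neither $\boldsymbol B^{(q)}$ has a zero column, each $h_m^{(q)}$ is affine on $\mathcal I_m^{(q)}$.*

This contains the theorem of [1]. The condition $\|\boldsymbol B^{(q)}\|_0=KM_q$ assumed there rules out zero columns. The "ubiquitously unanchored" condition of [1] lets the view-specific components vary freely, and we use only the freedom already expressed in (2). The bound $M_q\ge K+R_q$, invertibility, and the second-moment constraint are not needed. When $f_m^{(q)}$ and $g_m^{(q)}$ are invertible, the slope of $h_m^{(q)}$ is of course nonzero.

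The printed statement in [1] names no regularity class, while [2] works with continuous distortions. Sec. IV-A shows that measurability is enough, and that the statement is false with no regularity at all.

### B. Singling Out a Channel

Fix a view and drop the index $q$. Let $\boldsymbol a_j\in\mathbb R^R$ hold the last $R$ entries of the $j$th row of $\boldsymbol A$, i.e., those that multiply $\boldsymbol c$. By (3), the following lemma applies to these vectors.

**Lemma 1** *Let $\boldsymbol a_1,\dots,\boldsymbol a_M\in\mathbb R^R$ have a jointly absolutely continuous distribution, with $M\le R(R+1)/2$. With probability one, for each $m$ there is a symmetric matrix $\boldsymbol Q$ such that*

$$
\boldsymbol a_j^\top\boldsymbol Q\boldsymbol a_j=0\quad(j\ne m),\qquad \boldsymbol a_m^\top\boldsymbol Q\boldsymbol a_m\neq0. \tag{4}
$$

*Proof:* Fix $m$ and any values of the $\boldsymbol a_j$ with $j\ne m$. The equalities in (4) are $M-1$ homogeneous linear equations in $R(R+1)/2>M-1$ unknowns, so they have a solution $\boldsymbol Q\ne\boldsymbol 0$. This $\boldsymbol Q$ works for every $\boldsymbol a_m$ outside the zero set of a nonzero quadratic form, which has Lebesgue measure zero. Fubini's theorem finishes the proof. ∎

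(Fubini's theorem applies because the tuples that admit a $\boldsymbol Q$ form a Borel set. After scaling to $\boldsymbol a_m^\top\boldsymbol Q\boldsymbol a_m=1$, they are the projection of a closed set, hence a countable union of compact sets.)

### C. Proof of Theorem 1

Work on the event in Lemma 1, which does not depend on the solution. Fix a channel $m$ and a row $\boldsymbol b^\top$ of $\boldsymbol B$ with $b_m\ne0$. Given $t\in\mathcal I_m$, choose $(\boldsymbol s,\boldsymbol c)$ with $x_m=t$. Replacing $\boldsymbol c$ by $\boldsymbol c+\boldsymbol z$ does not affect the other view. Since $\mathcal C$ is open, (2) gives

$$
\sum_{j=1}^M b_j\,h_j\big(x_j+\boldsymbol a_j^\top\boldsymbol z\big)=\text{const}\qquad\text{for all small }\boldsymbol z\in\mathbb R^R. \tag{5}
$$

**Step 1: A ball and an ellipsoid.** Multiply the $\boldsymbol Q$ in (4) by a small scalar so that $\boldsymbol I+\boldsymbol Q$ is positive definite and $\boldsymbol a_m^\top\boldsymbol Q\boldsymbol a_m<0$. Set $\boldsymbol T=(\boldsymbol I+\boldsymbol Q)^{1/2}$. Since $\|\boldsymbol T\boldsymbol a\|^2=\|\boldsymbol a\|^2+\boldsymbol a^\top\boldsymbol Q\boldsymbol a$, we have

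$$
\|\boldsymbol T\boldsymbol a_j\|=\|\boldsymbol a_j\|\quad(j\ne m),\qquad
\|\boldsymbol T\boldsymbol a_m\|=\theta\|\boldsymbol a_m\|>0,\quad 0<\theta<1. \tag{6}
$$

Let $\boldsymbol w$ be uniform on the unit ball of $\mathbb R^R$, so that $\boldsymbol T\boldsymbol w$ is uniform on an ellipsoid. Let $\xi$ be the first coordinate of $\boldsymbol w$. By rotational symmetry, $\boldsymbol a^\top\boldsymbol w$ has the law of $\|\boldsymbol a\|\xi$ for every $\boldsymbol a$. In particular, $\boldsymbol a_j^\top\boldsymbol T\boldsymbol w$ has the law of $\|\boldsymbol T\boldsymbol a_j\|\xi$.

**Step 2: Averaging.** For small $\epsilon>0$, take the expectation of (5) with $\boldsymbol z=\epsilon\boldsymbol w$, then with $\boldsymbol z=\epsilon\boldsymbol T\boldsymbol w$, and subtract. By (6), all terms with $j\neq m$ cancel. With $r=\epsilon\|\boldsymbol a_m\|$, what remains is

$$
\mathbb E\,h_m(t+r\xi)=\mathbb E\,h_m(t+\theta r\xi)\qquad\text{for all small }r>0.
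$$

Iterating replaces $\theta$ by $\theta^n$. Letting $n\to\infty$ and using continuity, we obtain

$$
\mathbb E\,h_m(t+r\xi)=h_m(t)\qquad\text{for all small }r>0. \tag{7}
$$

**Step 3: The maximum principle.** The set $\mathcal I_m$ is an interval, since $\mathcal S\times\mathcal C$ is connected. Take $t_0<t_1$ in $\mathcal I_m$, and let $e$ be $h_m$ minus the affine function that agrees with it at $t_0$ and $t_1$. As $\mathbb E\,\xi=0$, the function $e$ also satisfies (7).

Suppose that $e$ has a positive maximum on $[t_0,t_1]$, and let $t$ be the leftmost maximizer. Then $t_0<t<t_1$. For small $r$, we have $e(t+r\xi)\le e(t)$, with strict inequality whenever $\xi<0$. This contradicts (7). The same reasoning applies to $-e$, so $e=0$ on $[t_0,t_1]$. Since $t_0$ and $t_1$ were arbitrary, $h_m$ is affine on $\mathcal I_m$. ∎

**Remark 1 (The Twice Differentiable Case)** If the $h_j$ are twice differentiable, Steps 1–3 can be skipped. Applying $\sum_{i,k}Q_{ik}\,\partial_{z_i}\partial_{z_k}$ to (5) at $\boldsymbol z=\boldsymbol 0$ and using (4) gives

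$$
b_m\,\big(\boldsymbol a_m^\top\boldsymbol Q\boldsymbol a_m\big)\,h_m''(t)=0,
$$

so $h_m''=0$ on $\mathcal I_m$. Thus, in the setting of the arguments in Sec. II-B, Lemma 1 and this equation complete the proof. Lemma 1 is the dual form of their rank statement. In this form it follows from counting, and no full-rank instance has to be constructed.

## IV. Extensions

The proof of Theorem 1 does not depend on this section.

### A. Measurable Compositions

The following argument adapts Banach's treatment of Cauchy's equation [17].

**Proposition 1** *Theorem 1 remains true if the compositions are only assumed to be Lebesgue measurable.*

*Proof:* We show that $h_m$ is continuous at each $t\in\mathcal I_m$. Eq. (5) still holds, since its derivation used no regularity.

For $j\ne m$, Lemma 1 applied to channel $j$ shows that $\boldsymbol a_j$ is not a multiple of $\boldsymbol a_m$. A real vector space is not a finite union of proper subspaces. Hence there is $\boldsymbol v\perp\boldsymbol a_m$ with $\beta_j:=\boldsymbol a_j^\top\boldsymbol v\ne0$ for all $j\ne m$.

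Put $\boldsymbol u=\boldsymbol a_m/\|\boldsymbol a_m\|^2$ and $\alpha_j=\boldsymbol a_j^\top\boldsymbol u$. Evaluate (5) at $\boldsymbol z=\rho\boldsymbol v+\delta\boldsymbol u$ and at $\boldsymbol z=\rho\boldsymbol v$, for $|\rho|,|\delta|\le\rho_0$ with $\rho_0>0$ small. Subtracting gives

$$
b_m\big[h_m(t+\delta)-h_m(t)\big]
=-\sum_{j\ne m}b_j\big[h_j(x_j+\beta_j\rho+\alpha_j\delta)-h_j(x_j+\beta_j\rho)\big].
$$

The arguments of $h_j$ stay in a compact subinterval of $\mathcal I_j$. By Lusin's theorem, for any $\eta>0$, the restriction of $h_j$ to some compact set that omits measure less than $\eta$ of this interval is uniformly continuous. For each $\delta$, both arguments lie in that set except for a set of $\rho$ of measure at most $2\eta/|\beta_j|$. Therefore, as $\delta\to0$, each bracket on the right tends to zero in measure as a function of $\rho$. The left side does not depend on $\rho$, so it tends to zero. ∎

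**Remark 2 (Some Regularity Is Necessary)** Take $K=1$, $R_q=3$, $M_q=5$, $\mathbb E\,s^2=1$, and let $\boldsymbol g^{(q)}$ be the identity. In each view, almost surely, any four rows of $\boldsymbol A$ are linearly independent. So there is a vector $\boldsymbol n$ without zero entries such that $\boldsymbol n^\top\boldsymbol A=\boldsymbol 0$. There is also a solution of $\boldsymbol b^\top\boldsymbol A=[1,0,0,0]$, and adding a multiple of $\boldsymbol n$ makes it free of zeros.

Let $\mathbb F$ be the countable field generated by the entries of $\boldsymbol n$ and $\boldsymbol b$. Following Hamel [18], take a basis of $\mathbb R$ over $\mathbb F$. Let $\psi$ be the $\mathbb F$-linear map that sends one basis element to a different one and all others to zero. Then $\psi\neq0$ and $\psi\circ\psi=0$. The map $f_j=\mathrm{id}+(n_j/b_j)\psi$ has inverse $\mathrm{id}-(n_j/b_j)\psi$, and

$$
\sum_j b_jf_j(x_j)=\boldsymbol b^\top\boldsymbol x+\psi(\boldsymbol n^\top\boldsymbol x)=s.
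$$

All constraints of the criterion therefore hold. Yet $f_j$ is affine on no interval. Otherwise, additivity would give $\psi(x)=\lambda x$ for all $x$, and $\psi\circ\psi=0$ would force $\psi=0$.

### B. More Channels

So far only $\boldsymbol c$ has been perturbed. Perturbing $\boldsymbol s$ as well enlarges the supply of ellipsoids.

**Proposition 2** *If $\mathcal S$ is also open, then Theorem 1, for continuous compositions, holds with (3) replaced by*

$$
M_q\le \frac{R_q(R_q+1)}{2}+KR_q. \tag{8}
$$

*Proof:* Let $\boldsymbol a_j^\top$ now denote the entire $j$th row of $\boldsymbol A$, and let $\boldsymbol P=[\boldsymbol I_K,\boldsymbol 0]\in\mathbb R^{K\times(K+R)}$. The symmetric matrices $\boldsymbol Q$ of order $K+R$ with $\boldsymbol P\boldsymbol Q\boldsymbol P^\top=\boldsymbol 0$ form a space of dimension $R(R+1)/2+KR$. Under (8), the proof of Lemma 1 thus yields (4) with $\boldsymbol Q$ in this space.

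Perturb $(\boldsymbol s,\boldsymbol c)$ by a small $\boldsymbol z\in\mathbb R^{K+R}$, keeping the view-specific components of the other view fixed. Then (5) holds with the constant replaced by a continuous function of $\boldsymbol P\boldsymbol z$. Define $\boldsymbol T$ and $\boldsymbol w$ as in Step 1, now in $\mathbb R^{K+R}$. Since

$$
(\boldsymbol P\boldsymbol T)(\boldsymbol P\boldsymbol T)^\top=\boldsymbol P(\boldsymbol I+\boldsymbol Q)\boldsymbol P^\top=\boldsymbol I_K,
$$

we have $\boldsymbol P\boldsymbol T=\boldsymbol P\boldsymbol O$ for some orthogonal $\boldsymbol O$. Hence $\boldsymbol P\boldsymbol T\boldsymbol w$ and $\boldsymbol P\boldsymbol w$ have the same law, and the new right side also cancels in Step 2. The rest of the proof is unchanged. ∎

Condition (8) holds for every square mixing matrix with $R_q\ge1$. In particular, it includes the dimensions $K=R_q=1$, $M_q=2$, which violate (3) and are treated by a separate theorem in [2].

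## V. Conclusion

We proved the nonlinearity removal theorem of Lyu and Fu by comparing averages over a ball and an ellipsoid. The bound $R(R+1)/2$ appears as the number of parameters of a centered ellipsoid, which is enough to change the width along one channel while preserving it along all the others. The argument needs no differentiability, and it extends to measurable compositions. For continuous compositions and an open shared domain, it also accommodates $KR$ additional channels.
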